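# Time- versus Event-Triggered Consensus under Arbitrary Seminorm Measures of Disagreement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $N$ single-integrator agents that are driven by independent standard Brownian motions and reset to consensus at every transmission. Event-triggered control with a common constant threshold is known to lose against periodic control of the same average rate once $N$ is large. That result concerns a cost which sums over all agents, while the trigger reacts only to the worst one. We ask whether it persists when the cost is the long-term average of any squared seminorm of the disagreement. Writing the ratio of event- to time-triggered cost as $1+\kappa_N/(\ln N)^2$, we prove that the possible limits of $\kappa_N$ form exactly the interval $[-\pi^2/12-(\ln 2)^2,\ \pi^2/6]$. The usual quadratic cost attains the upper end. For the diameter of the states, the limit is $\pi^2/6-4(\ln 2)^2<0$, so event-triggered control wins in all sufficiently large networks. It loses again if the two worst disjoint pairs are counted. For $p$-norms of the deviation from the average, the winner changes at $p\sim c\ln N$ with an explicitly characterized $c\in(2,4)$.

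**Keywords:** Multi-agent systems, event-triggered control, consensus, Gaussian extremes.

## I. Introduction

Åström and Bernhardsson [1] found that, for one noisy integrator, event-triggered control (ETC) with a constant threshold has a third of the cost of time-triggered control (TTC) at equal average rates. Meister, Aurzada, Lifshits, and Allgöwer [2] discovered that this ranking is reversed in a consensus problem with sufficiently many agents. They also showed that the ratio of the two costs tends to one.

Subsequent work has examined which parts of the setup cause the reversal. In [3], it is extended to the Laplacian cost of any connected graph, and [4] adds the effects of a shared network. The norm in the triggering rule is varied in [5], where the loss is traced to the maximum norm. In [6], the ranking is shown to depend on the information available to the controllers.

All these comparisons use a quadratic form as the cost. A threshold, however, acts on the agent with the largest error, which contributes little to a sum over all agents. Many specifications also concern the worst case, for example the diameter $\max_{i,j}|x_i-x_j|$, a standard Lyapunov function for consensus [7]. This raises a question that, to our knowledge, has not been studied: *for which measures of disagreement does the reversal occur?*

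We keep the system, controller, and trigger of [2] and allow any squared seminorm of the disagreement as the cost. Our main contribution is a pair of sharp asymptotic bounds on
$$\kappa_N=(\ln N)^2\,(J_{\rm ET}/J_{\rm TT}-1)$$
that hold uniformly over all such costs. We also compute the limit for several families of measures, including the following.

| Disagreement measure | $\lim\kappa_N$ | Better for large $N$ |
|---|---|---|
| Quadratic measure of [2] | $\pi^2/6\approx1.645$ (largest possible) | TTC |
| Worst edge of a regular graph of degree $o(N)$ | $\pi^2/6$ | TTC |
| Two worst disjoint pairs | $\approx0.337$ | TTC |
| Diameter, or worst edge of a star | $\pi^2/6-4(\ln2)^2\approx-0.277$ | ETC |
| Largest deviation from the average | $-\pi^2/12-(\ln2)^2\approx-1.303$ (smallest possible) | ETC |

Two effects compete. Irregular inter-event times cost $\pi^2/6$ for every measure. This is the mechanism identified in [2], and we use the moment asymptotics derived there. Against this, the absence of an event pulls the extreme agents inward. The latter effect is negligible for the quadratic cost, and its analysis is the subject of this paper.

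Section II states the problem. Section III proves the general bounds and then treats the particular measures. Section IV concludes, and two auxiliary proofs are given in the appendix.

## II. Setup and Problem Formulation

The agents start at $x_i(0)=0$ and follow
$$\mathrm dx_i=u_i\,\mathrm dt+\mathrm dv_i,\qquad i=1,\dots,N,$$
with independent standard Brownian motions $v_i$. At each event, one agent broadcasts its state, and impulsive inputs move all others to that state without delay. The inputs vanish between events.

Under TTC, events have a fixed period $T_{\rm TT}$. Under ETC, an event occurs when some agent has moved by $\Delta$ since the last event. The inter-event times are then independent copies of
$$T=\inf\{t>0:|v(t)|_\infty=\Delta\},$$
where $|\cdot|_p$ denotes the $p$-norm.

A *disagreement measure* is a nonzero seminorm $\|\cdot\|$ on $\mathbb R^N$ that vanishes on the all-ones vector $\mathbf 1$. It may depend on $N$ in any way. The associated cost is
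$$J=\limsup_{S\to\infty}\frac1S\int_0^S\mathbb E\|x(t)\|^2\,\mathrm dt .$$
We match the average rates by setting $T_{\rm TT}=\mathbb ET$ and study
$$R_N=\frac{J_{\rm ET}}{J_{\rm TT}},\qquad \kappa_N=L^2(R_N-1),\qquad L=\ln N .$$
By Brownian scaling, $R_N$ does not depend on $\Delta$, so we take $\Delta=1$.

Three families of measures will be evaluated:

- $\|x\|_{(p)}=|x-\bar x\mathbf 1|_p$, where $\bar x$ is the average state and $1\le p\le\infty$.
- $\|x\|_{[k]}$, the sum of the $k$ largest states minus the sum of the $k$ smallest, for $2k\le N$. This is the largest total disagreement of $k$ disjoint pairs, and $k=1$ gives the diameter.
- $\|x\|_{\mathcal G}$, the maximum of $|x_i-x_j|$ over the edges of a graph $\mathcal G$.

*Remark 1.* Since $\frac12\sum_{i,j}(x_i-x_j)^2=N\|x\|_{(2)}^2$, the case $p=2$ gives the cost ratio of [2].

*Remark 2.* The graph $\mathcal G$ enters only the cost. Every event still resets all agents, as in [3].

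## III. Main Results

We first collect some tools, then express both costs in comparable form, and finally evaluate their ratio.

### A. Preliminaries

Let $Z$ be a standard Gaussian vector in $\mathbb R^N$, and put
$$M=|Z|_\infty,\qquad m=\mathbb E\|Z\|^2,\qquad W=\|Z\|^2/m,\qquad H(z)=\mathbb P(|Z_1|>z).$$
We write $\phi$ for the standard normal density, $\Rightarrow$ for convergence in distribution, and $C$ for absolute constants.

We use the following standard properties of Gaussian extremes. The hazard rate $\mu=2\phi/H$ satisfies $\mu(z)\ge z$, and $\mu(z)\sim z$ as $z\to\infty$. Moreover, $\mathbb EM^2\sim2L$. For fixed $k$, the $k$ smallest of the numbers $NH(|Z_i|)$ converge jointly in distribution to the first $k$ points of a unit-rate Poisson process $\eta_1<\eta_2<\cdots$.

**Fact 1** ([2, Lemma 1], with full proof details in [3]). *As $N\to\infty$, $\mathbb ET\sim1/(2L)$ and $\operatorname{Var}T\sim\pi^2/(24L^4)$.*

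The next fact collects standard consequences of the contraction principle [8] and the Gaussian Poincaré inequality.

**Fact 2.** *Let $\|\cdot\|$ be a nonzero seminorm with Euclidean Lipschitz constant $\sigma$.*

*(a) If $0\le A_i\le B_i$ are random variables and $\varepsilon_i$ are independent symmetric signs, independent of $(A,B)$, then $\mathbb E\|(\varepsilon_iA_i)_i\|^2\le\mathbb E\|(\varepsilon_iB_i)_i\|^2$.*

*(b) $\operatorname{Var}W\le4\sigma^2/m\le4$.*

*Proof.* See the appendix. ∎

### B. Time-Triggered Control

The disagreement restarts from zero at every event. By the renewal-reward theorem, $J$ is therefore the expected cost of one interval divided by its expected length, as in [2, Fact 1]. Since $\mathbb E\|v(t)\|^2=mt$, we get $J_{\rm TT}=mT_{\rm TT}/2$ and
$$R_N=\frac{2}{m(\mathbb ET)^2}\int_0^\infty\mathbb E\big[\|v(t)\|^2;\,T>t\big]\,\mathrm dt. \tag{1}$$
We use (1) to define $R_N$ also for seminorms that do not vanish on $\mathbf 1$.

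### C. Event-Triggered Control

For $a>0$, let $q(a)=\mathbb P(\sup_{s\le1}|v_1(s)|<a)$. By reflection, each of the levels $\pm a$ is hit by time one with probability $H(a)$, and both are hit with probability at most $2H(3a)$. Hence,
$$H(a)\le1-q(a)\le2H(a),\qquad 1-q(a)\sim2H(a)\quad(a\to\infty). \tag{2}$$

Put $a=t^{-1/2}$, so that $\mathbb P(T>t)=q(a)^N$. Given $T>t$, the coordinates of $v(t)/\sqrt t$ are independent. By the method of images, their density on $(-a,a)$ is $\phi(y)\Pi_a(y)/q(a)$, where
$$\begin{aligned}\Pi_a(y)&=\sum_{n\in\mathbb Z}(-1)^ne^{2nay-2n^2a^2}\\&=\prod_{n\ge1}(1-\omega^{2n})\big(1-2\omega^{2n-1}\cosh(2ay)+\omega^{4n-2}\big),\qquad\omega=e^{-2a^2}.\end{aligned} \tag{3}$$
The second equality is Jacobi's triple product identity.

We realize this conditional law as a vector $Y$ coupled to $Z$ by matching quantiles:
$$Y_i=\operatorname{sign}(Z_i)\,y_a(|Z_i|),\qquad \mathbb P(|Y_1|>y_a(z))=H(z).$$
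Let $\rho_a(z)=y_a(z)/z$. To describe this factor near the threshold, define
$$\psi(w)=\begin{cases}0,&0\le w\le1,\\(w-1)^2/w,&w\ge1.\end{cases}$$
Let $h:(0,\infty)\to(1,\infty)$ be the inverse of $\psi$, and put $\ell(s)=\ln(h(s)/s)>0$.

The first lemma shows that conditioning shrinks every coordinate, and that larger coordinates lose a larger fraction.

**Lemma 1.**

*(a) The function $\rho_a$ is nonincreasing with values in $(0,1]$.*

*(b) For all $a,z>0$, we have $z^2(1-\rho_a(z)^2)\le2\ln(1+2H(a)/H(z))$.*

*(c) If $a\to\infty$ and $H(z)/H(a)\to s\in(0,\infty)$, then*
$$a(a-z)\to\ln s,\qquad a(a-y_a(z))\to\ln h(s),\qquad \tfrac{a^2}{2}(1-\rho_a(z)^2)\to\ell(s).$$

*Proof.* (a) The function $w\mapsto\cosh(2a\sqrt w)$ is increasing and convex, as its power series shows. Each factor in (3) is positive for $|y|<a$. Thus, $\ln\Pi_a(y)$ is a decreasing concave function of $y^2$.

For $c>0$, the logarithm of the density ratio of $|Y_1|$ to $c|Z_1|$ on $(0,a)$ is
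$$\text{const}+\ln\Pi_a(y)+(c^{-2}-1)y^2/2 .$$
It is concave in $y^2$, so the set where it is positive is an interval $I_c$. The function
$$F_c(y)=\mathbb P(|Y_1|\le y)-\mathbb P(c|Z_1|\le y)$$
increases on $I_c$, is nonincreasing on either side of $I_c$, and vanishes at $0$ and $\infty$. Once positive, it therefore stays nonnegative.

Now, $F_c(cz)$ has the sign of $c-\rho_a(z)$. Hence, $\rho_a(z_0)<c$ implies $\rho_a(z)\le c$ for all $z\ge z_0$, which proves monotonicity. For $c=1$, the density ratio is decreasing. Then $F_1\ge0$, and so $\rho_a\le1$.

(b) Let $y=y_a(z)\le z$. We have
$$q(a)H(z)=\mathbb P\Big(|v_1(1)|>y,\ \sup_{s\le1}|v_1(s)|<a\Big)\ge H(y)-(1-q(a)).$$
By (2), $H(y)\le H(z)+2H(a)$. The claim follows from $\ln(H(y)/H(z))=\int_y^z\mu\ge(z^2-y^2)/2$.

(c) The first limit follows from $H(a-u/a)/H(a)\to e^u$. By (3), $\Pi_a(a-r/a)\to1-e^{-2r}$ uniformly for bounded $r>0$. Thus, for $u>0$,
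$$\frac{\mathbb P(|Y_1|>a-u/a)}{H(a)}\to\int_0^ue^r(1-e^{-2r})\,\mathrm dr=\psi(e^u).$$
Inverting this monotone relation gives the second limit. The third follows from the first two. ∎

From now on, we parametrize time by $\theta=NH(a)\in(0,N)$. For fixed $\theta$, we have $a^2\sim2L$. Define
$$d_N(\theta)=L\Big(1-\frac{\mathbb E\|Y\|^2}{m}\Big),\qquad U=L\big(1-\rho_a(M)^2\big).$$

**Lemma 2.** *For large $N$, all $\theta\in(0,N)$, and all nonzero seminorms,*
$$\mathbb EU^4\le C\theta^{1/2},\qquad0\le d_N(\theta)\le\mathbb E[WU]\le C\theta^{1/8}. \tag{4}$$
*Moreover, uniformly over these seminorms,*
$$\kappa_N=\frac{\pi^2}{6}-2\int_0^Ne^{-2\theta}d_N(\theta)\,\frac{\mathrm d\theta}{\theta}+o(1). \tag{5}$$

*Proof.* Let $\zeta=NH(M)$, so that $\mathbb P(\zeta\le s)\le s$. Since $H(\sqrt L)=N^{-1/2+o(1)}$, we have $NH(\sqrt L)\ge1$ for large $N$. Lemma 1(a) and (b) with $z=\max(M,\sqrt L)$ give
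$$U\le2\ln\Big(1+\frac{2\theta}{\min(\zeta,1)}\Big)\le C\Big(\frac{\theta}{\min(\zeta,1)}\Big)^{1/8}.$$
This proves the bound on $\mathbb EU^4$.

By Lemma 1(a), $\rho_a(M)|Z_i|\le|Y_i|\le|Z_i|$. The signs of $Z$ are independent of its moduli, so Fact 2(a) yields
$$\mathbb E\big[\rho_a(M)^2\|Z\|^2\big]\le\mathbb E\|Y\|^2\le m .$$
Together with $\mathbb EW^2\le5$ and the Cauchy–Schwarz inequality, this proves (4).

Next, (1) can be written as
$$R_N=1+\frac{\operatorname{Var}T}{(\mathbb ET)^2}-\frac{2}{L(\mathbb ET)^2}\int_0^\infty t\,q(a)^Nd_N(\theta)\,\mathrm dt .$$
By Fact 1, the variance term contributes $\pi^2/6+o(1)$ to $\kappa_N$. Times $t>1/L$ are negligible, because $d_N\le L$ and
$$\int_{1/L}^\infty t\,q(a)^N\mathrm dt\le q(\sqrt L)^{N-1}\int_0^\infty t\,q(t^{-1/2})\,\mathrm dt\le Ce^{-N^{1/3}}.$$

For $t\le1/L$, substitute $t\,\mathrm dt=2\,\mathrm d\theta/(a^5\mu(a)\theta)$. The contribution to $\kappa_N$ becomes $-2\int w_Nd_N\,\mathrm d\theta/\theta$, where
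$$w_N(\theta)=\frac{2L\,q(a)^N}{(\mathbb ET)^2a^5\mu(a)}\,\mathbb 1_{\{a^2\ge L\}} .$$
Fact 1 and (2) give $w_N(\theta)\to e^{-2\theta}$ and $w_N(\theta)\le Ce^{-\theta}$. By (4), replacing $w_N$ with $e^{-2\theta}$ causes an error of at most $C\int_0^N|w_N-e^{-2\theta}|\,\theta^{-7/8}\mathrm d\theta$. This bound does not depend on the seminorm and tends to zero by dominated convergence. ∎

We can now bound the cost ratio for all measures at once. Put
$$\kappa_-=-\frac{\pi^2}{12}-(\ln2)^2,\qquad\kappa_+=\frac{\pi^2}{6}.$$

**Theorem 1.** *In the setup of Section II, as $N\to\infty$ and uniformly over all disagreement measures,*
$$1+\frac{\kappa_--o(1)}{(\ln N)^2}\le\frac{J_{\rm ET}}{J_{\rm TT}}\le1+\frac{\kappa_++o(1)}{(\ln N)^2}.$$

*Proof.* The upper bound follows from (5) and $d_N\ge0$. For the lower bound, take an arbitrary sequence of seminorms. We show that weighting the probability measure by $W$ does not change the limit law of $\zeta=NH(M)$.

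Let $f(b)=\mathbb E[W\mid M<b]$ and $c>1$. Given $|Z_1|<cb$, the variable $|Z_1|/c$ has density proportional to $\phi(cy)$ on $(0,b)$. Since $\phi(cy)/\phi(y)$ decreases, this law is stochastically smaller than that of $|Z_1|$ given $|Z_1|<b$. The latter is in turn smaller than the law of $|Z_1|$. Coupling the coordinates independently and applying Fact 2(a), we obtain
$$c^{-2}f(cb)\le f(b)\le1 .$$

Fix $s>0$ and choose $b$ with $NH(b)=s$. Then $\mathbb P(M\ge cb)\le NH(cb)\to0$, and
$$f(cb)\ge\mathbb E[W;\,M<cb]\ge1-\sqrt{5\,\mathbb P(M\ge cb)}\to1 .$$
Letting $c\downarrow1$ gives $f(b)\to1$. Therefore,
$$\mathbb E[W;\,\zeta>s]=f(b)(1-s/N)^N\to e^{-s}.$$

Under the probability measure $W\,\mathrm d\mathbb P$, we thus have $\zeta\Rightarrow\eta_1$. Since $H(M)/H(a)=\zeta/\theta$, Lemma 1(c) gives $U\Rightarrow\ell(\eta_1/\theta)$ for fixed $\theta$. The second moments $\mathbb E[WU^2]$ are bounded by (4), so
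$$\mathbb E[WU]\to\mathbb E\,\ell(\eta_1/\theta). \tag{6}$$
The same limit holds with $W$ replaced by $1$.

By (4), (5), and dominated convergence, $\liminf\kappa_N\ge\pi^2/6-2g$, where
$$g=\int_0^\infty e^{-2\theta}\,\mathbb E\,\ell(\eta_1/\theta)\frac{\mathrm d\theta}{\theta}=\int_0^\infty\frac{\ell(s)}{2+s}\,\mathrm ds=\int_0^\infty\ln\frac{2+w}{2+\psi(w)}\,\frac{\mathrm dw}{w}.$$
The last step uses $\ell(s)=\int_s^{h(s)}\mathrm dw/w$ and Fubini's theorem. Since $2+\psi(w)=w+1/w$ for $w\ge1$,
$$\begin{aligned}g&=\int_0^\infty\ln\frac{2+w}{\max(2,w)}\frac{\mathrm dw}{w}+\int_1^2\ln\frac2w\,\frac{\mathrm dw}{w}-\int_1^\infty\ln(1+w^{-2})\frac{\mathrm dw}{w}\\&=\frac{\pi^2}{6}+\frac{(\ln2)^2}{2}-\frac{\pi^2}{24},\end{aligned} \tag{7}$$
where we used $\int_0^1\ln(1+s)\,\mathrm ds/s=\pi^2/12$. Hence, $\pi^2/6-2g=\kappa_-$. ∎

### D. Deviation from the Average

The measures $\|\cdot\|_{(p)}$ will show that Theorem 1 is sharp. Let $\chi(w)=w-\psi(w)$, which equals $w$ on $[0,1]$ and $2-1/w$ on $[1,\infty)$. With a standard exponential variable $\mathcal E$, define
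$$V_\beta=\begin{cases}0,&0\le\beta\le1,\\ \mathcal E^{-1/\beta}/\Gamma(1-1/\beta),&1<\beta\le\infty,\end{cases}\qquad\chi_\beta(w)=\mathbb E\,\chi(wV_\beta).$$
Note that $\mathbb EV_\beta=1$ for $\beta>1$ and that $\chi_\infty=\chi$.

**Fact 3.** *For each $w>0$, the map $\beta\mapsto\chi_\beta(w)$ is continuous on $[0,\infty]$ and strictly increasing on $[1,\infty]$.*

*Proof.* See the appendix. ∎

**Theorem 2.** *Consider $\|\cdot\|_{(p)}$ with $p=p_N\in[1,\infty]$ and $p_N/(2\ln N)\to\beta\in[0,\infty]$. Then*
$$\kappa_N\to\kappa(\beta):=\frac{\pi^2}{6}+2\int_0^\infty\ln\Big(1-\frac{\chi_\beta(w)}{2+w}\Big)\frac{\mathrm dw}{w}. \tag{8}$$
*The function $\kappa$ is continuous, equals $\kappa_+$ on $[0,1]$, and decreases strictly on $[1,\infty]$ to $\kappa(\infty)=\kappa_-$. Its unique zero $\beta_*$ lies in $(1,2)$. Thus, for large $N$, TTC is better if $\beta<\beta_*$, and ETC is better if $\beta>\beta_*$.*

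*Proof.* **Step 1: Removing the average.** For the norm $|\cdot|_p$, we have
$$m\ge(N^{1/p-1}\mathbb E|Z|_1)^2=\tfrac2\pi N^{2/p}.$$
Also, $\|x\|_{(p)}$ and $|x|_p$ differ by at most $N^{1/p}|\bar x|$, and $\mathbb E\bar Y^2\le\mathbb E\bar Z^2=1/N$. By Minkowski's inequality, passing from one seminorm to the other changes $\mathbb E\|Y\|^2/m$ by $O(N^{-1/2})$, uniformly in $a$ and $p$. By (1) and Fact 1, $R_N$ changes by $O(N^{-1/2})$. We may therefore work with $|\cdot|_p$.

For $p\le2$, we have $\sigma^2=N^{2/p-1}$. For $p\ge2$, we have $\sigma=1$ and $m\ge\mathbb EM^2$. In both cases, $\operatorname{Var}W\to0$ by Fact 2(b). Let
$$X_p=L\big(1-|Y|_p^2/|Z|_p^2\big)\in[0,U].$$
By (4), $d_N(\theta)=\mathbb E[WX_p]=\mathbb EX_p+o(1)$ for fixed $\theta$. We claim that
$$\mathbb EX_p\to d^\beta(\theta):=\int_0^\infty e^{-\theta w}\big(e^{\theta\chi_\beta(w)}-1\big)\frac{\mathrm dw}{w}. \tag{9}$$

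**Step 2: The case $1<\beta<\infty$.** Here $p/a^2\to\beta$. Let $z_1\ge z_2\ge\cdots$ be the ordered moduli of $Z$, and put $y_k=y_a(z_k)$ and $s_k=\eta_k/\theta$. By Lemma 1(c), jointly for finitely many $k$,
$$(z_k/a)^p\Rightarrow s_k^{-\beta},\qquad(y_k/a)^p\Rightarrow h(s_k)^{-\beta}.$$

To sum over $k$, fix $0<\delta<\beta-1$. For large $N$, the logarithmic derivative $p/z-z$ of $z^p\phi(z)$ is at least $\delta a$ on $(0,a]$. Hence, for $K>0$,
$$\mathbb E\sum_k(z_k/a)^p\,\mathbb 1_{\{z_k\le a-K/a\}}\le\frac{2N\phi(a)}{\delta a}e^{-\delta K}\to\frac\theta\delta e^{-\delta K}.$$
The expected number of indices with $z_k>a-K/a$ tends to $\theta e^K$. Thus, the sum over $k>k_0$ tends to zero in probability as first $N\to\infty$ and then $k_0\to\infty$. The same holds for $y_k\le z_k$. It follows that
$$X_p\Rightarrow X^*=\frac1\beta\ln\frac{\sum_ks_k^{-\beta}}{\sum_kh(s_k)^{-\beta}},$$
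and (4) gives $\mathbb EX_p\to\mathbb EX^*$.

To compute this mean, we use the standard representation of a sum as the rate of a minimum of exponential variables. Attach independent copies $V^{(k)}$ of $V_\beta$ to the points $s_k$, and set
$$A=\min_k\frac{s_k}{V^{(k)}}\le A'=\min_k\frac{h(s_k)}{V^{(k)}} .$$
Given the points, $A^\beta$ and $(A')^\beta$ are exponential. Their rates are the same constant multiple of $\sum s_k^{-\beta}$ and $\sum h(s_k)^{-\beta}$, respectively. Hence, $\mathbb EX^*=\mathbb E\ln(A'/A)$.

The void probabilities of the marked Poisson process give
$$\mathbb P(A>w)=e^{-\theta w},\qquad\mathbb P(A'>w)=e^{-\theta\,\mathbb E\psi(wV_\beta)}=e^{-\theta w+\theta\chi_\beta(w)}.$$
Since $\mathbb E\ln(A'/A)=\int_0^\infty\mathbb P(A\le w<A')\,\mathrm dw/w$, we obtain (9).

**Step 3: The remaining values of $\beta$.** The variable $X_p$ is nondecreasing in $p$. This is the monotonicity of ratios of means from [9], and we recall the argument. By Lemma 1(a), $y_k/z_k$ is nondecreasing in $k$. The decreasing probability vector $(z_k^p/|z|_p^p)_k$ therefore majorizes $(y_k^p/|y|_p^p)_k$ and has no larger entropy. The derivative of $\ln|z|_p$ in $p$ is $-p^{-2}$ times this entropy, and likewise for $y$. Thus, $|y|_p/|z|_p$ is nonincreasing.

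By Fact 3 and dominated convergence, $d^\beta(\theta)$ is continuous in $\beta$. It vanishes for $\beta\le1$, and
$$d^\infty(\theta)=\int_0^\infty\mathbb P(s_1\le w<h(s_1))\,\frac{\mathrm dw}{w}=\mathbb E\,\ell(s_1).$$
For $\beta\le1$, use $0\le X_p\le X_{2\beta'L}$ for large $N$, apply Step 2, and let $\beta'\downarrow1$. For $\beta=\infty$, use $X_{2\beta'L}\le X_p\le U$, apply Step 2 and (6) with weight $1$, and let $\beta'\to\infty$. This proves (9) in all cases.

**Step 4: The function $\kappa$.** Insert (9) into (5), using (4) for domination. Integrating first over $\theta$ with Frullani's formula gives (8). Continuity and monotonicity follow from Fact 3, and (7) gives $\kappa(\infty)=\kappa_-$.

It remains to show $\kappa(2)<0$. Write $V=V_2$. The inequalities $-\ln(1-s)\ge s$ and $\chi(s)\ge2s/(2+s)$ yield
$$\frac{\kappa_+-\kappa(2)}2\ge\mathbb E\int_0^\infty\frac{2V\,\mathrm dw}{(2+wV)(2+w)}=\mathbb E\,\frac{V\ln V}{V-1}\ge1+\frac12\mathbb E\ln V .$$
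The last step uses $u/(1-e^{-u})=\frac u2+\frac u2\coth\frac u2\ge1+\frac u2$. With Euler's constant $\gamma$, the right-hand side equals $1+(\gamma-\ln\pi)/4>0.85>\pi^2/12$. ∎

Theorems 1 and 2 together determine all possible limits.

**Corollary 1.** *The limits of $\kappa_N$ along sequences of disagreement measures form exactly the interval $[\kappa_-,\kappa_+]$. The quadratic measure of [2] attains $\kappa_+$, and the largest deviation from the average attains $\kappa_-$.*

*Remark 3.* Gaussian $p$-norms are known to change behavior at $p=2\ln N$, where the largest coordinates begin to dominate, see [10]. The ranking of ETC and TTC changes strictly later, at $p\sim2\beta_*\ln N$.

### E. Worst Pairs and Worst Edges

For the remaining measures, let $X=L(1-\|Y\|^2/\|Z\|^2)$.

**Lemma 3.** *Suppose that $\|x\|\le K|x|_\infty$ and $m\ge L/K$ for a constant $K$ and all large $N$. If $X\Rightarrow X^*$ for a fixed $\theta$, then $d_N(\theta)\to\mathbb EX^*$.*

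*Proof.* Since $\sigma\le K$, Fact 2(b) gives $W\to1$ in probability. Thus, $WX\Rightarrow X^*$. By Lemma 1(a),
$$|Z-Y|_\infty=M(1-\rho_a(M))\le MU/L. \tag{10}$$
Consequently, $|WX|\le2K^3(M^2/L)U$. The second moment of $M^2/L$ is bounded, by Fact 2(b) for $|\cdot|_\infty$. By (4) and Hölder's inequality, $\mathbb E|WX|^{4/3}$ is bounded as well. Hence, $d_N=\mathbb E[WX]\to\mathbb EX^*$. ∎

**Theorem 3.** *For the measure $\|\cdot\|_{[k]}$ with fixed $k\ge1$,*
$$\kappa_N\to\kappa_{[k]}:=\frac{\pi^2}{6}-\frac2k\sum_{j=1}^kg_j,\qquad g_j=-2\int_0^1\Big(\frac{1-r}{1+r}\Big)^{2j-1}\frac{\ln(1-r)}{r}\,\mathrm dr .$$
*The sequence $\kappa_{[k]}$ is strictly increasing, and*
$$\kappa_{[1]}=\frac{\pi^2}{6}-4(\ln2)^2<0,\qquad\kappa_{[2]}=\kappa_{[1]}+2-2\ln2>0 .$$
*Thus, for large $N$, ETC is better for the diameter, and TTC is better for each fixed $k\ge2$.*

*Proof.* The coupling preserves the order of the coordinates. If $z$ is the $j$th largest coordinate of $Z$, then $NH(|z|)/2\Rightarrow\eta_j$. The smallest coordinates behave in the same way, with an independent Poisson process $(\eta_j')$. Therefore, $\|Z\|_{[k]}/a\to2k$ in probability, and Lemma 1(c) gives
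$$X\Rightarrow\frac1{2k}\sum_{j=1}^k\big(\ell(2\eta_j/\theta)+\ell(2\eta_j'/\theta)\big).$$
The hypotheses of Lemma 3 hold with $K=2k$. Using the gamma density of $\eta_j$, we find
$$\int_0^\infty e^{-2\theta}\,\mathbb E\,\ell(2\eta_j/\theta)\frac{\mathrm d\theta}{\theta}=\int_0^\infty\ell(s)\Big(\frac{s}{s+4}\Big)^j\frac{\mathrm ds}{s}.$$
Under the substitution $s=(1-r)^2/r$, we have $\ell(s)=-2\ln(1-r)$, and the integral becomes $g_j$. Lemmas 2 and 3 now give the limit.

The numbers $g_j$ decrease strictly, so $\kappa_{[k]}$ increases strictly. With the dilogarithm value $\operatorname{Li}_2(1/2)=\pi^2/12-(\ln2)^2/2$,
$$g_1=-2\int_0^1\Big(\frac1r-\frac2{1+r}\Big)\ln(1-r)\,\mathrm dr=\frac{\pi^2}{3}-4\operatorname{Li}_2(1/2)=2(\ln2)^2 .$$
Finally, the substitution $u=(1-r)/(1+r)$ gives
$$g_1-g_2=4\int_0^1u\ln\frac{1+u}{2u}\,\mathrm du=2-2\ln2 .\qquad ∎$$

For the Laplacian cost, the ratio $R_N$ is the same on all connected graphs with $N$ nodes [3]. For the worst edge, even the winner depends on the graph.

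**Theorem 4.** *Consider the measure $\|\cdot\|_{\mathcal G}$.*

*(a) For complete graphs and for stars, $\kappa_N\to\kappa_{[1]}<0$.*

*(b) For any sequence of $D$-regular graphs with $1\le D=o(N)$, $\kappa_N\to\pi^2/6$.*

*Proof.* (a) The complete graph gives the diameter. For the star with center $1$, let $Z^+$ and $Z^-$ be the largest and smallest leaf values. Then
$$\|Z\|_{\mathcal G}=\max(Z^+-Z_1,\ Z_1-Z^-).$$
Both $Z^++Z^-$ and, by (10), $|Z-Y|_\infty$ tend to zero in probability. With probability tending to one, the sign of $Z_1$ therefore selects the larger term for both $Z$ and $Y$. This sign is independent of the leaves. Moreover, $a|Z_1-Y_1|\to0$ in probability by Lemma 1(b), and $\|Z\|_{\mathcal G}/a\to1$. Hence, $X\Rightarrow\ell(2\eta_1/\theta)$, and the computation in Theorem 3 with $k=1$ applies.

(b) We show that the worst edge typically avoids the extreme agents. The function $\Lambda(z)=-\ln\mathbb P(Z_1>z)$ is increasing and convex, so its inverse $b$ is concave. Each $\Lambda(\pm Z_i)$ is standard exponential. Fix $K\ge1$ and put
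$$B=b(L+K)+b(\ln D+K).$$

Call an ordered pair $(i,j)$ of neighbors *good* if
$$\ln D+K\le\Lambda(Z_i)\le L+K,\qquad\Lambda(Z_i)+\Lambda(-Z_j)>L+\ln D+2K .$$
By concavity of $b$, a good pair has $Z_i-Z_j>B$. Each of the $ND$ ordered pairs is good with probability $e^{-2K}\ln(N/D)/(ND)$. The number of good pairs thus has mean $\nu=e^{-2K}\ln(N/D)\to\infty$.

In a good pair, both $\Lambda(Z_i)$ and $\Lambda(-Z_j)$ exceed $\ln D$. Given the value at either endpoint, a pair is therefore good with probability at most $1/D$. Each pair shares exactly one node with at most $4D$ pairs, and both nodes with two pairs, including itself. The variance of the number of good pairs is hence at most $6\nu$. By Chebyshev's inequality,
$$\mathbb P(\|Z\|_{\mathcal G}>B)\to1. \tag{11}$$
In particular, $m\ge L$ for large $N$, so Lemma 3 applies.

Now put $z=b(L-K/2)$, so that $z^2\sim2L$ and $H(z)=2e^{K/2}/N$. By a union bound, the following hold together with probability at least $1-2e^{-K}-4e^{-K/2}$:

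- $M\le b(L+K)$.
- Every neighbor $j$ of a node $i$ with $|Z_i|>z$ satisfies $|Z_j|\le b(\ln D+K)$.

On this event, every edge touching a node with $|Z_i|>z$ has disagreement at most $B$, both for $Z$ and for $Y$. On every other edge, Lemma 1(a) and (b) show that the two disagreements differ by at most
$$2z(1-\rho_a(z))\le\frac{8H(a)}{zH(z)}=\frac{4\theta e^{-K/2}}{z}.$$
If the event in (11) also occurs, then $\|Z\|_{\mathcal G}>z$, and $\|Y\|_{\mathcal G}$ differs from $\|Z\|_{\mathcal G}$ by at most this amount. It follows that $|X|\le5\theta e^{-K/2}$ for large $N$. Since $K$ is arbitrary, $X\to0$ in probability. Lemmas 2 and 3 complete the proof. ∎

## IV. Conclusion

We compared constant-threshold ETC with periodic control in the consensus model of [2], for every cost given by a squared seminorm of the disagreement. The relative difference between the schemes is always $O((\ln N)^{-2})$, and we determined the exact range of its limiting coefficient. At this order, the quadratic cost is the least favorable choice for ETC. For the diameter and for the largest deviation from the average, ETC is the better scheme in all sufficiently large networks. A comparison of triggering schemes should therefore use the disagreement measure that the application requires.

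The results are asymptotic and do not specify the network size from which each ranking holds. In particular, it remains open whether ETC is better for the diameter for every $N\ge2$.

## Appendix

### A. Proof of Fact 2

(a) The function $b\mapsto\mathbb E\|(\varepsilon_ib_i)_i\|^2$ is convex and even in each $b_i$. It is thus nondecreasing in each $b_i\ge0$. Conditioning on $(A,B)$ proves the claim.

(b) The gradient of $\|z\|^2$ has length at most $2\sigma\|z\|$ almost everywhere. The Gaussian Poincaré inequality $\operatorname{Var}F(Z)\le\mathbb E|\nabla F(Z)|_2^2$ gives $\operatorname{Var}\|Z\|^2\le4\sigma^2m$. By duality, there is a vector $u$ with $|u|_2=\sigma$ and $|u^\top z|\le\|z\|$ for all $z$. Hence, $\sigma^2\le m$. ∎

### B. Proof of Fact 3

For each value of $\mathcal E$, the map $\beta\mapsto V_\beta$ is continuous on $[0,\infty]$, because $\Gamma(1-1/\beta)\to\infty$ as $\beta\downarrow1$. Since $\chi$ is bounded and continuous, $\chi_\beta(w)$ is continuous in $\beta$. It is zero at $\beta=1$ and positive for $\beta>1$.

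Let $1<\beta<\beta'\le\infty$. As functions of $\mathcal E$, the variables $V_\beta$ and $V_{\beta'}$ cross exactly once, at some value $c$. Almost surely, either $V_\beta>V_{\beta'}\ge c$ or $V_\beta<V_{\beta'}\le c$. The function $\chi$ is concave and continuously differentiable, so in both cases
$$\chi(wV_\beta)-\chi(wV_{\beta'})\le w\chi'(wc)\,(V_\beta-V_{\beta'}).$$
The inequality is strict for small $\mathcal E$, since $\chi'$ decreases strictly on $[1,\infty)$. The right-hand side has mean zero, and thus $\chi_\beta(w)<\chi_{\beta'}(w)$. ∎
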